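# Secure Byzantine-Robust Aggregation from the Order of Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-server secure aggregation, one server learns the pairwise distances between the workers' updates and uses them to choose aggregation weights. We ask how much robustness survives if it learns only their order. We determine the minimax error up to constant factors, for all bounds on the trace and Frobenius norm of the noise covariance. Suppose that a fraction $\alpha\le1/3$ of $n$ workers is Byzantine and that the honest noise is high-dimensional with total variance $\sigma^2$. The optimal mean squared error is then $\sigma^2(1/n+\alpha^2)$ given each worker's ranking of its neighbours, $\sigma^2(1/n+\alpha^3)$ given the ranking of all distances, and $\sigma^2/n$ given their values. Hiding the values is therefore free exactly up to order $n^{2/3}$ Byzantine workers. Both ranking rules are deterministic and run in polynomial time.

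## 1 Introduction

Secure aggregation hides individual model updates, while Byzantine-robust aggregation needs to inspect them. He, Karimireddy and Jaggi [1] reconcile the two with a pair of non-colluding servers. The updates $x_i$ remain secret-shared, and the server S2 learns only the squared distances $D_{ij}=\|x_i-x_j\|^2$. It chooses weights $p_i$, and the server S1 obtains $\sum_ip_ix_i$.

The distances are the one thing this protocol leaks beyond its output. Several robust procedures never use their values: minimum-diameter averaging [2] and nearest-neighbour mixing [3] only compare distances. Secure comparison is also the primitive behind the three-server variant in [1]. This suggests a question. *Does S2 need the distances, or is their order enough?*

Existing results leave a wide range of possible answers. The standard guarantees for rules built on nearest-neighbour mixing bound the Byzantine contribution to the squared error by $O(\alpha\sigma^2)$ [3]. The geometric median uses the values and can still suffer $\Omega(\alpha^2\sigma^2)$ [4]. Spectral methods replace $\sigma^2$ in this contribution by the top eigenvalue of the covariance [5, 6], but they do linear algebra on the values.

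**Main contributions.** We show that the answer is the cube $\alpha^3\sigma^2$.

- **A rule that uses only the order.** In high dimension its error is $O(\sigma^2/n+\alpha^3\sigma^2)$. The second term improves on the geometric median by a factor $\alpha$, although the rule sees less.
- **A matching lower bound.** No choice of weights based on the order does better, even with randomness and unlimited computation.
- **A separation between two kinds of order.** If S2 can compare only distances that share an endpoint, the optimal exponent is two.
- **Tight rates for all noise parameters.** When the covariance has large eigenvalues, a third term appears. We determine it as well.

## 2 Problem setup, privacy, and robustness

There are $n$ workers with updates $x_1,\dots,x_n\in\mathbb R^d$. We write $\bar x_A$ for the average over a set $A$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

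**Byzantine robustness model.** An unknown set $B$ of at most $f$ workers is Byzantine, where $1\le f\le n/3$. Put $\alpha=f/n$ and $H=[n]\setminus B$. The honest updates are i.i.d. with mean $\mu$ and covariance $\Sigma$, where
$$\operatorname{tr}\Sigma\le\sigma^2,\qquad \|\Sigma\|_F\le\varphi,\qquad r:=\sigma^2/\varphi\ge1 .$$
The norm $\|\Sigma\|_F$ is the root mean square of the inner product of two honest noise vectors. For $\Sigma=I_d$ one can take $\sigma^2=d$ and $\varphi=\sqrt d$. Byzantine updates may depend arbitrarily on $\mu$ and on the honest updates.

**Two-server setting.** As in [1], the output is $z=\sum_ip_ix_i$, and S2 chooses the weights. We allow any real weights with $\sum_ip_i=1$.

**Security model.** We compare three amounts of information given to S2.

- *Neighbour rankings:* the signs of $D_{ai}-D_{aj}$ for all $a,i,j$.
- *Global ranking:* the signs of $D_{ij}-D_{gh}$ for all $i,j,g,h$.
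- *Values:* the matrix $D$, as in [1].

A rule maps this information to weights, possibly at random. Its risk is the supremum of $\mathbb E\|z-\mu\|^2$ over honest distributions and Byzantine attacks. The smallest possible risks in the three models are denoted by $\mathcal R_{\rm nbr}$, $\mathcal R_{\rm glob}$ and $\mathcal R_{\rm val}$.

## 3 Secure aggregation protocol: ranking model

Only the weight selection step of [1] changes. For every worker, honest or not, write $\xi_i=x_i-\mu$ and $R_i=\|\xi_i\|^2$. Then
$$D_{ij}=R_i+R_j-2\langle\xi_i,\xi_j\rangle .$$
For most honest pairs the last term is small. Ties in the algorithms are broken by index.

### 3.1 Aggregation from neighbour rankings

Although S2 does not know $\mu$, it can approximately sort the workers by $R_i$. Say that $j$ is *outside* $i$ if $D_{aj}>D_{ai}$ for more than $n/2$ indices $a$. The *radial list* orders the workers by the number of workers they are outside of, largest first.

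> **Algorithm 1 (neighbour rankings).** The parameter is an integer $M$ with $2\le M\le 2/(3\alpha)$.
>
> Discard the first $Mf$ workers of the radial list and average the rest.

### 3.2 Aggregation from the global ranking

Suppose that the Byzantine vectors $\xi_i$ share a component of length $\Delta$. They move the average by about $\alpha\Delta$, and their mutual squared distances fall about $2\Delta^2$ below $R_i+R_j$. Within a group of workers, the ranking exposes this once $\Delta^2$ exceeds the spread of the $R_i$.

If we cut the radial list into about $1/\alpha$ bands, a typical band has spread $O(\alpha\sigma^2)$. This suggests a squared error of $\alpha^2\cdot\alpha\sigma^2$. However, the attacker will choose an atypical band, so S2 must find out which bands are narrow. The global ranking makes this possible, because
$$R_i-R_{i'}\le R_j-R_{j'}\iff R_i+R_{j'}\le R_j+R_{i'},$$
and the right side is approximately a comparison of $D_{ij'}$ with $D_{ji'}$.

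> **Algorithm 2 (global ranking).** The parameter is a power of two $M$ with $1\le M\le1/(1000\alpha)$. Put $s=\lceil f/M^2\rceil$.
>
> 1. **Banding.** Cut the radial list into consecutive bands $1,\dots,N$ of $8f$ workers, where $N=\lfloor n/(8f)\rfloor$. Discard the workers left at the end. Let $Q(a,c)$ be the lower median of $D_{ij}$ over $i$ in band $a$ and $j$ in band $c$.
> 2. **WidthComparison.** The *nodes* at level $t=0,\dots,2\log_2M$ are the nonempty intervals of bands
> $$[(l-1)2^t+3,\ l2^t+2]\cap[3,N-1],\qquad 1\le l\le M^2/2^t .$$
> Nodes at different levels count as distinct, and they form a binary tree. For nodes $I=[a,a']$ and $J=[c,c']$, write $I\preceq J$ if
> $$Q(a-1,c'+1)\le Q(c-1,a'+1).$$
> Call $I$ *certified* if $I\preceq J$ for more than $20M$ nodes $J$.
> 3. **ClassSelection.** For each certified node with no certified ancestor, its workers form a *class*. The bands $M^2+3,\dots,N-1$, if there are any, form one more class. Discard all workers outside the classes.
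> 4. **PairFiltering.** In each class, scan the pairs of workers by increasing distance. Accept a pair if both workers belong to fewer than $s$ accepted pairs. Stop once $2fs$ pairs are accepted. Discard the workers that belong to $s$ accepted pairs.
> 5. **Aggregation.** Average the remaining workers.

### 3.3 Salient features

**No scale parameter.** Neither rule needs $\sigma$. The best $M$ depends only on $\alpha$ and $r$. When $\varphi\le\sigma^2/n$, the largest allowed $M$ gives the optimal rate.

**Non-i.i.d. data.** Theorem 1 below is deterministic. It applies to heterogeneous updates by taking $\mu=\bar x_H$.

**Bounded leakage.** A global ranking has at most $n^2\log_2n$ bits, whatever the dimension and precision of the updates. It is unchanged by any strictly increasing transformation of the distances.

## 4 Theoretical guarantees

### 4.1 Robustness

Fix any updates, any set $H$ with $|H|\ge n-f$, and any point $\mu$. Define
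$$S=\frac1n\sum_{i\in H}R_i,\qquad \Phi=\frac1n\Big(\sum_{i,j\in H,\ i\ne j}\langle\xi_i,\xi_j\rangle^2\Big)^{1/2},\qquad E_0=\|\bar x_H-\mu\|^2+\frac Sn .$$
Expanding the square and applying Cauchy–Schwarz gives
$$\Big\|\sum_{i\in T}\xi_i\Big\|^2\le nS+|T|\,n\Phi\qquad\text{for all }T\subseteq H. \tag{1}$$

**Lemma 1 (Accuracy of the radial list).** *Let $\theta=(64S/n+8\Phi)^{1/2}$. If $j$ precedes $i$ in the radial list, then $\|\xi_i\|\le\|\xi_j\|+4\theta$. Either worker may be Byzantine.*

*Proof.* For a unit vector $v$, let $T=\{a\in H:\langle v,\xi_a\rangle>\theta\}$. If $|T|\ge n/8$, then (1) gives $\theta^2<nS/|T|^2+n\Phi/|T|\le\theta^2$, a contradiction. Hence $|H\setminus T|>n/2$.

Suppose that $\|\xi_g\|>\|\xi_h\|+2\theta$, and take $v$ in the direction of $\xi_g-\xi_h$. For $a\in H\setminus T$,
$$D_{ag}-D_{ah}\ge R_g-R_h-2\theta\|\xi_g-\xi_h\|\ge(\|\xi_g\|+\|\xi_h\|)(\|\xi_g\|-\|\xi_h\|-2\theta)>0 .$$
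So $g$ is outside $h$, and $h$ is not outside $g$.

Now suppose that $\|\xi_i\|>\|\xi_j\|+4\theta$. If $j$ is outside $h$, then $\|\xi_h\|\le\|\xi_j\|+2\theta$, so $i$ is also outside $h$. In addition, $i$ is outside $j$. Thus $i$ has the strictly larger count and precedes $j$. ∎

**Theorem 1 (Robustness from rankings).** *For all updates, all $H$ with $|H|\ge n-f$, and all $\mu$,*
$$\text{Algorithm 1:}\qquad\|z-\mu\|^2\lesssim E_0+\alpha M\Phi+\frac{\alpha S}{M},$$
$$\text{Algorithm 2:}\qquad\|z-\mu\|^2\lesssim E_0+\alpha M\Phi+\frac{\alpha S}{M^2}.$$

Both algorithms discard $O(Mf)$ workers, at a cost of $O(\alpha M\Phi)$. The global ranking lets S2 choose these workers well enough to gain a second factor of $M$. The proofs of this theorem and of the next two results are in Appendix A.

### 4.2 Optimality

**Theorem 2 (Minimax risks).** *Let $1\le f\le n/3$ and $d\ge6r^2$. Then*
$$\mathcal R_{\rm nbr}\asymp\frac{\sigma^2}n+\alpha\varphi\,r^{1/2}+\alpha^2\sigma^2,$$
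$$\mathcal R_{\rm glob}\asymp\frac{\sigma^2}n+\alpha\varphi\,r^{1/3}+\alpha^3\sigma^2,$$
$$\mathcal R_{\rm val}\asymp\frac{\sigma^2}n+\alpha\varphi .$$
*The upper bounds hold in every dimension.*

The third rate follows from known arguments [7] and is included for comparison. The condition on $d$ is mild: a covariance with trace $\sigma^2$ and Frobenius norm $\varphi$ already requires $d\ge r^2$.

**Corollary 3 (High dimension).** *Let the honest distribution range over those with $\Sigma\preceq I_d$, and let $d\ge n^2$. The minimax risks are as follows.*

| S2 learns | Minimax risk | Risk is $O(d/n)$ if and only if |
|---|---|---|
| Neighbour rankings | $\Theta(d/n+\alpha^2d)$ | $f=O(n^{1/2})$ |
| Global ranking | $\Theta(d/n+\alpha^3d)$ | $f=O(n^{2/3})$ |
| Values | $\Theta(d/n)$ | always, for $f\le n/3$ |

The lower bounds concern weights determined by rankings of single distances. They do not cover comparisons of sums of distances, such as the scores of Krum [8].

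## 5 Analysis of overhead

The workers send the same messages as in [1], and the servers compute the same shared distances. For fixed-point updates without overflow, the servers can sort these shares with a sorting network and standard secure comparison. They then open to S2 only the sorted labels and the ties. This adds $O(n^2\log^2n)$ secure comparisons of scalars.

Given the ranking, both algorithms take $O(n^3)$ time, dominated by the radial list. We have not optimized the constants, and those of Algorithm 2 are large.

## 6 Literature review

**Secure robust aggregation.** The architecture and the distance leakage come from [1]. BREA [9] also reveals pairwise distances. PRoVeFL [10] reveals masked differences in order to compare values. We are not aware of earlier bounds on the statistical cost of revealing only the order.

**Robust mean estimation.** Efficient estimators that avoid the dimension dependence of the geometric median begin with [4, 5]. The estimator in [6] is an isometry-equivariant weighted mean. The rule we use for $\mathcal R_{\rm val}$ is the resilience estimator of Steinhardt, Charikar and Valiant [7]. Once the radial list is available, the analysis of Algorithm 1 is the usual one for trimming by norm.

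**Learning from ordinal data.** Kleindessner and von Luxburg use distance comparisons to find central points and outliers [11]. They also prove that such comparisons asymptotically determine a point set up to similarity, when the points become dense in a suitable domain of fixed dimension [12]. Our hard instances are far from that regime. The last step of Lemma 1 is the round-robin argument for sorting with imprecise comparisons [13]. PairFiltering adapts the classical greedy matching argument for vertex cover.

## 7 Conclusion

Replacing the distances by their order costs $\Theta(\alpha^3\sigma^2)$ in high dimension. Restricting further to neighbour rankings costs $\Theta(\alpha^2\sigma^2)$. These rates are worst-case over honest distributions and concern one aggregation step. We have not determined the rates for Gaussian noise, for the class $\Sigma\preceq I_d$ with $d\ll n^2$, or as $\alpha$ approaches $1/2$.

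# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $A$ be the set of retained workers, let $B=[n]\setminus H$, and put $Y=\sum_{i\in A\cap B}\xi_i$. Then
$$|A|(z-\mu)=\sum_{i\in H}\xi_i-\sum_{i\in H\setminus A}\xi_i+Y .$$
If at most $m\le2n/3$ workers are discarded, (1) gives
$$\|z-\mu\|^2\le27\Big(E_0+\frac mn\Phi+\frac{\|Y\|^2}{n^2}\Big). \tag{2}$$
Both algorithms have $\alpha M\le1$, so
$$\alpha^2M^2\theta^2\le64S/n+8\alpha M\Phi. \tag{3}$$

**Algorithm 1.** At least $Mf/2$ of the discarded workers are honest, so one of them has $R_j\le2S/(\alpha M)$. By Lemma 1, every retained worker has $R_i\le4S/(\alpha M)+32\theta^2$. Hence $\|Y\|^2/n^2\le4\alpha S/M+32\alpha^2\theta^2$. Now apply (2) and (3).

**Algorithm 2.** Put
$$U=\frac S\alpha,\qquad\gamma=\frac U{M^2},\qquad\tau=\frac{M\Phi}\alpha,\qquad\eta=8\theta\sqrt U+16\theta^2\le4\gamma+20M^2\theta^2 .$$
Call a pair of distinct honest workers *quiet* if $|\langle\xi_i,\xi_j\rangle|\le\tau$, and *noisy* otherwise. By the definition of $\Phi$, there are at most $f^2/M^2$ noisy ordered pairs.

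*Step 1: radii and medians.* Let $u_a$ be the minimum of $R_i$ over bands $1,\dots,a$. This sequence is nonincreasing. Band $a$ contains at least $7f$ honest workers, each with $R_i\ge u_a$. Therefore
$$\sum_au_a\le U,\qquad u_a\le U/a. \tag{4}$$
By Lemma 1, every worker $i$ in a band $a\ge2$ satisfies
$$u_a\le R_i\le(\sqrt{u_{a-1}}+4\theta)^2\le u_{a-1}+\eta. \tag{5}$$

The median $Q(a,c)$ is taken over $64f^2$ ordered pairs. At most $16f^2$ of them contain a Byzantine worker, at most $8f$ have $i=j$, and at most $f^2$ are noisy. So more than half are quiet. For $a,c\ge2$ it follows that
$$u_a+u_c-2\tau\le Q(a,c)\le u_{a-1}+u_{c-1}+2\eta+2\tau. \tag{6}$$

*Step 2: few nodes are wide.* Call a node $[c,c']$ *wide* if $u_{c-2}-u_{c'+1}>\gamma$. Fix a level $t$, and put $l_0=\lceil M2^{-t/2}\rceil\le2M2^{-t/2}$.

Each increment $u_m-u_{m+1}$ occurs in the difference $u_{c-2}-u_{c'+1}$ for at most three nodes of this level. Nodes with $l>l_0$ have $c-2>l_02^t$. By (4), their differences sum to at most $3U/(l_02^t)$. The number of wide nodes at level $t$ is therefore at most
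$$l_0+\frac{3M^2}{l_02^t}\le5M2^{-t/2}.$$
Summing over $t$ gives fewer than $20M$ wide nodes. (If $U=0$, there are none.)

*Step 3: every class is narrow.* Let $I=[a,a']$ be certified. By Step 2, $I\preceq J$ for some node $J=[c,c']$ that is not wide. Then (6) gives
$$u_{a-1}+u_{c'+1}-2\tau\le u_{c-2}+u_{a'}+2\eta+2\tau ,$$
so $u_{a-1}-u_{a'}\le\gamma+2\eta+4\tau$. By (5), the values $R_i$ in $I$ lie in an interval of length
$$w:=\gamma+3\eta+4\tau .$$
This also holds for the extra class, where $0\le R_i\le u_{M^2+2}+\eta\le\gamma+\eta$.

*Step 4: few workers are discarded.* The relation $\preceq$ is reflexive, and any two nodes are related in at least one direction. If $m_0$ nodes are uncertified, counting relations among them gives $m_0(m_0+1)/2\le20Mm_0$. Hence $m_0<40M$.

The uncertified nodes with no certified ancestor form a subtree containing the root, or the empty set. So at most $m_0+1$ certified nodes have no certified ancestor, and there are at most $41M$ classes. Every band in $[3,N-1]$ that lies in no class is an uncertified leaf.

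PairFiltering discards at most $2\cdot2fs/s=4f$ workers per class. Including bands $1,2,N$ and the leftover workers, the total discarded is at most
$$32f+320Mf+164Mf\le516Mf<2n/3. \tag{7}$$

*Step 5: retained workers are weakly correlated.* Fix a class $C$, and note that $|C|\ge8f$. The scan does reach $2fs$ accepted pairs. Otherwise all pairs among the at least $4f$ retained workers would have been accepted. Each of these workers would then lie in at least $4f-1\ge s$ accepted pairs, a contradiction.

At most $fs$ accepted pairs contain a Byzantine worker, and at most $f^2/(2M^2)<fs$ are noisy. So some accepted pair $\{g,h\}$ is quiet.

Let $i\ne j$ be retained workers of $C$ whose pair was not accepted. Both stayed below the limit $s$ throughout, so their pair was never scanned. Thus $D_{ij}\ge D_{gh}\ge R_g+R_h-2\tau$, and Step 3 gives
$$\langle\xi_i,\xi_j\rangle=\tfrac12(R_i+R_j-D_{ij})\le w+\tau .$$

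For each retained $i$, this covers all but at most $s$ retained indices $j\in C$, counting $j=i$. The remaining inner products are at most $L_C:=\max_{i\in C}R_i$. With $f_C=|A\cap B\cap C|$, we obtain
$$\Big\|\sum_{i\in A\cap B\cap C}\xi_i\Big\|^2\le f_C\,s\,L_C+f_C^2(w+\tau). \tag{8}$$

*Step 6: summing over classes.* If $C$ begins at band $a$, then $L_C\le2u_{a-1}+32\theta^2$ by (5). Different classes begin at different bands, so (4) gives $\sum_CL_C\lesssim U+M\theta^2$. Apply the triangle inequality and Cauchy–Schwarz to (8), using $\sum_Cf_C\le f$:
$$\|Y\|\le\Big(fs\sum_CL_C\Big)^{1/2}+f\sqrt{w+\tau}.$$
Since $s\le f$ and $w+\tau\lesssim\gamma+\tau+M^2\theta^2$,
$$\frac{\|Y\|^2}{n^2}\lesssim\frac{sS}n+\alpha^2\gamma+\alpha^2\tau+\alpha^2M^2\theta^2 .$$
Here $sS/n\le S/n+\alpha S/M^2$, while $\alpha^2\gamma=\alpha S/M^2$ and $\alpha^2\tau=\alpha M\Phi$. Combining this with (2), (3) and (7) proves the theorem. ∎

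### A.2 Upper bounds in Theorem 2

For distinct honest workers, $\mathbb E\langle\xi_i,\xi_j\rangle^2=\|\Sigma\|_F^2$. Hence $\mathbb E\Phi\le\varphi$. Also $\mathbb ES\le\sigma^2$ and $\mathbb EE_0\lesssim\sigma^2/n$.

**Rankings.** From now on, let $k=2$ for neighbour rankings and $k=3$ for the global ranking. Theorem 1 bounds the risk by a constant times
$$\sigma^2/n+\alpha M\varphi+\alpha\sigma^2/M^{k-1}.$$
Choose an allowed $M\asymp\min(r^{1/k},1/\alpha)$ to obtain the stated rates. If $\alpha>1/1000$, Algorithm 2 has no allowed parameter. In that case use Algorithm 1 with $M=2$, whose risk is $O(\sigma^2)=O(\alpha^3\sigma^2)$.

**Values.** Following [7], output $\bar x_A$ for a set $A$ of size at least $n-f$ that minimizes
$$\psi(A)=\max_{T\subseteq A,\ |T|\le f}\Big\|\sum_{i\in T}(x_i-\bar x_A)\Big\| .$$
This quantity depends only on $D$, because $\|\sum_iv_ix_i\|^2=-\frac12\sum_{i,j}v_iv_jD_{ij}$ whenever $\sum_iv_i=0$.

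We have $|A\cap H|\ge n/3$, and both $A\setminus H$ and $H\setminus A$ have at most $f$ elements. Comparing both averages with $\bar x_{A\cap H}$ gives
$$\|\bar x_A-\bar x_H\|\le3(\psi(A)+\psi(H))/n\le6\psi(H)/n .$$
By (1), $\psi(H)\le\sqrt{nS+fn\Phi}+f\|\bar x_H-\mu\|$. So the risk is $O(\sigma^2/n+\alpha\varphi)$. ∎

### A.3 Lower bounds in Theorem 2

Fix a rule with risk $\mathcal R$.

**The classical terms.** The Gaussians $N(\mu,\sigma^2I_d/d)$ are admissible because $d\ge r^2$. The minimax risk for their mean from $n$ clean samples is $\sigma^2/n$, so $\mathcal R\ge\sigma^2/n$.

Next, let each update equal $v$ with probability $\alpha/2$ and $0$ otherwise, where $\|v\|^2=2\varphi/\alpha$. This distribution is admissible. With probability at least $1/2$, at most $f$ updates equal $v$. The same data then arise from the point mass at $0$, with those workers Byzantine. The two means have squared distance $\alpha\varphi/2$, so $\mathcal R\gtrsim\alpha\varphi$. This settles $\mathcal R_{\rm val}$.

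**Parameters for the ranking models.** Put
$$K_0=\lceil2/\alpha\rceil,\qquad q=1/K_0\in[\alpha/3,\alpha/2],\qquad K=\min\{K_0,\max(2,\lfloor r^{1/k}\rfloor)\}.$$
Since $K\le2r^{1/k}$ and $K\le3/\alpha$, it suffices to prove
$$\mathcal R\gtrsim\alpha\sigma^2/K^{k-1}. \tag{9}$$
If $K>f/4$, this follows from $\mathcal R\ge\sigma^2/n$. So assume that $K\le f/4$, and set
$$\beta=Kq\le1,\qquad\Lambda=\frac{\sigma^2}{7\beta},\qquad\zeta=\frac\varphi{7\beta}\le\Lambda,\qquad V=\Big\lceil\frac{r^2}{K-1}\Big\rceil .$$
Take orthonormal vectors $e_0$, $e_*$ and $e_{l,v}$ for $(l,v)\in[K]\times[V]$. They exist because $KV+2\le6r^2$.

**The scenarios.** Give the workers independent labels. A label is $0$ with probability $1-\beta$, and is otherwise uniform on $[K]\times[V]$. *Group $l$* consists of the workers with a label $(l,v)$.

We define scenarios $j=0,\dots,K$ on these same labels. In scenario $j$, label $0$ sends the zero vector, and label $(l,v)$ sends
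$$\begin{cases}\sqrt\zeta\,e_0+\sqrt{\rho_l}\,e_{l,v},&l\ne j,\\[2pt] \sqrt\zeta\,e_0+\sqrt{\rho_l-\Delta^2}\,e_{l,v}+\Delta e_*,&l=j.\end{cases}$$
Group $j$ is Byzantine, and in scenario $0$ everyone is honest. The parameters are
$$k=2:\qquad\rho_l=\Lambda\Big(4+\frac lK+\mathbf 1[l\ge j]\Big),\qquad\Delta^2=\frac\Lambda2,$$
$$k=3:\qquad\rho_l=\Lambda\Big(4+\frac lK+\frac{l^2}{8K^3}\Big),\qquad\Delta^2=\frac\Lambda{4K}.$$
In both cases $4\Lambda<\rho_l\le6\Lambda$.

**The honest distributions are admissible.** The honest distribution in scenario $j$ is the law of an update conditioned on not belonging to group $j$. It is nonzero with probability at most $\beta$, and its squared norm is at most $7\Lambda$. So $\operatorname{tr}\Sigma\le\sigma^2$.

Let $x,x'$ be independent honest updates. Since $0\preceq\Sigma\preceq\mathbb Exx^\top$,
$$\|\Sigma\|_F\le\big(\mathbb E\langle x,x'\rangle^2\big)^{1/2}\le\beta\zeta+\frac{6\Lambda\beta}{\sqrt{(K-1)V}}\le\varphi .$$

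**S2 sees the same information in every scenario.** Equal labels are at distance zero. Label $0$ is at squared distance $\rho_l+\zeta$ from group $l$. Distinct labels in groups $l$ and $m$ are at squared distance $\rho_l+\rho_m$, except that this becomes $2\rho_j-2\Delta^2$ when $l=m=j$.

Let $k=2$. Every worker ranks its own label first. Next comes label $0$, if that is not its own, and then the groups $1,\dots,K$ in order, with ties inside each group. This also holds for a worker in group $j$, because $\rho_j-2\Delta^2>\zeta$ and, if $j\ge2$, $\rho_j-2\Delta^2>\rho_{j-1}$. So the neighbour rankings do not depend on $j$.

Let $k=3$. It suffices to show that no other squared distance lies in $[2\rho_j-2\Delta^2,\,2\rho_j]$. This interval lies above $8\Lambda$, whereas distances to label $0$ are at most $7\Lambda$. For $(l,m)\ne(j,j)$ there are three cases.

- If $l+m>2j$, then $\rho_l+\rho_m-2\rho_j\ge3\Lambda/(4K)>0$.
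- If $l+m=2j$, then $\rho_l+\rho_m>2\rho_j$ by strict convexity.
- If $l+m<2j$, then $2\rho_j-\rho_l-\rho_m\ge3\Lambda/(4K)>2\Delta^2$.

So the global ranking, including ties, does not depend on $j$.

**Some scenario has a large error.** Run the rule with the same random choices in all scenarios. It then returns the same weights in all of them. Let $W_l$ be the total weight of group $l$, and put $W=\sum_lW_l$.

Let $G$ be the event that every group has at most $f$ workers. Each group size has mean and variance at most $f/2$. Chebyshev's inequality gives $\Pr(G)\ge1-2K/f\ge1/2$.

In scenario $j\ge1$, condition on the set of workers in group $j$. The other updates are then i.i.d. from the honest distribution. If the set has at most $f$ elements, this is a legal attack. The $e_*$-coordinate of the error is $\Delta W_j$, so $\mathcal R\ge\mathbb E[\mathbf 1_G\Delta^2W_j^2]$. Averaging over $j$ and applying Cauchy–Schwarz gives
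$$\mathcal R\ge\frac{\Delta^2}{K^2}\,\mathbb E[\mathbf 1_GW^2]. \tag{10}$$
In scenario $0$, the $e_0$-coordinate of the error gives
$$\mathcal R\ge\zeta\,\mathbb E(W-\beta)^2. \tag{11}$$

For both values of $k$ we have $q^2\Delta^2\ge q\sigma^2/(28K^{k-1})$. If $K=K_0$, then label $0$ never occurs and $W=1$. So (10) gives $\mathcal R\ge q^2\Delta^2/2$, which implies (9).

If $K<K_0$, add (10) and (11), and use $W^2+(W-\beta)^2\ge\beta^2/2$. This gives
$$\mathcal R\ge\tfrac18\min\big(\beta^2\zeta,\ q^2\Delta^2\big)\gtrsim\alpha\min\big(K\varphi,\ \sigma^2/K^{k-1}\big).$$
In this case $K\ge r^{1/k}/2$, so $K\varphi\gtrsim\sigma^2/K^{k-1}$. Again (9) follows. ∎

### A.4 Proof of Corollary 3

For the upper bounds, apply Theorem 2 with $\sigma^2=d$ and $\varphi=\sqrt d\le d/n$. The middle terms are absorbed, because
$$\alpha\varphi r^{1/k}=\varphi^{1-1/k}(\alpha^k\sigma^2)^{1/k}\le\varphi+\alpha^k\sigma^2 .$$

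The distributions $N(\mu,I_d)$ give the lower bound $d/n$. This also dominates $\alpha^kd$ when $K_0>f/4$, since then $\alpha^2<12/n$.

Otherwise, use the scenarios of A.3 with
$$K=K_0,\qquad\zeta=0,\qquad V=\lfloor(d-2)/K\rfloor,\qquad\Lambda=(K-1)V/6 .$$
Since $K\le n/12$ and $d\ge n^2$, we have $\Lambda\gtrsim d$. The honest second-moment matrix is diagonal, with entries at most $6\Lambda/((K-1)V)=1$. Hence $\Sigma\preceq I_d$. Finally $W=1$, so (10) gives $\mathcal R\ge\Delta^2/(2K^2)\gtrsim\alpha^kd$. ∎
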